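# The limits of data-independent estimates for score-based diffusion models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and Zuazua derived from the Li–Yau inequality an $L^p$ estimate for the generative Fokker–Planck equation whose constant does not depend on the data. We determine how far such estimates can be pushed, for exact scores of compactly supported data in dimension $d\ge2$ and for positive times. The answer depends on whether the viscosity $\epsilon$ equals $1$, the value of the classical reverse diffusion.

We first identify the continuous, spatially Lipschitz drifts on $\mathbb R^{d-1}$ whose dynamics can be approximated by exact-score samplers in $\mathbb R^d$, up to a deterministic translation of the last coordinate. For $\epsilon=1$, they are scores of positive solutions of the heat equation. For every other $\epsilon\ge0$, they are *all* the gradient fields that satisfy the matrix Li–Yau inequality. As a consequence, for $\epsilon\ne1$ the generated densities have no $L^1$ modulus of continuity that is uniform in the data, even when the equation is parabolic.

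We then find the exact Sobolev range. For $1<p<\infty$, a data-independent estimate in $W^{\theta,p}$ holds if and only if $1/p-1<\theta\le0$ when $\epsilon\neq1$, and if and only if $\theta>1/p-1$ when $\epsilon=1$. The counterexamples use data lying far from the initialization.

## 1. Introduction

A score-based diffusion model smooths a data distribution by the heat flow and then generates samples by running a differential equation backward in time [2, 13]. The drift of this equation is the score of the smoothed data. A parameter $\epsilon\ge0$ sets the amount of noise injected during generation: $\epsilon=0$ gives the probability flow ODE, and $\epsilon=1$ gives the time reversal of Brownian motion.

Since little is known about real data distributions, estimates that hold for all of them are especially useful. Liu and Zuazua [9] obtained one from the Li–Yau inequality [7]. They showed that the generative Fokker–Planck (FP) equation is stable in $L^p$ for every $\epsilon\geq0$, with an explicit constant that does not involve the data.

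Their argument uses a single property of the score, a lower bound on its divergence. The score has much more structure. It is analytic and solves a viscous Burgers equation, and for $\epsilon>0$ it enters a uniformly parabolic equation. One would expect these facts to yield stronger estimates, and at least some gain of regularity.

We show that this expectation is correct only for $\epsilon=1$. For any other $\epsilon$, one coordinate of the sample can serve as a clock that switches the other coordinates between unrelated datasets. In this way an exact-score sampler reproduces, in $d-1$ coordinates and away from $t=0$, any continuous Lipschitz gradient drift allowed by Hamilton's matrix form of the Li–Yau inequality [6]. We use this construction to locate the exact range of Sobolev spaces to which the estimate of [9] extends in dimension $d\geq2$.

### 1.1. Organization

Section 2 fixes the setting and summarizes the contributions. Section 3 states the results and compares them with earlier work. Section 4 discusses their meaning for the design of samplers. Section 5 contains the proofs, and Section 6 lists some open questions.

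## 2. Preliminaries on score-based samplers and main results

### 2.1. Overview of the setting

Fix $T>0$ and $\epsilon\ge0$, and set
$$\kappa=\frac{1+\epsilon}{2},\qquad \alpha(t)=(t/T)^{\kappa}.$$
Let $\mathcal P_c(\mathbb R^d)$ be the set of compactly supported probability measures. We write $G_t(x)=(4\pi t)^{-d/2}e^{-|x|^2/4t}$ for the heat kernel, and use the same symbol in other dimensions.

For $u_0\in\mathcal P_c(\mathbb R^d)$, put $u=G_t*u_0$. The *score* $s=s_{u_0}$ and the *denoiser* $m=m_{u_0}$ are
$$s=\nabla\log u=\frac{m-x}{2t},\qquad m(x,t)=\frac{1}{u(x,t)}\int y\,G_t(x-y)\,du_0(y).\tag{2.1}$$
The matrix $2t\nabla m$ is the covariance of the posterior measure $G_t(x-y)\,du_0(y)/u(x,t)$. Hence $m(\cdot,t)$ is the gradient of a smooth convex function. It is bounded, and it is Lipschitz uniformly for $t$ away from $0$. In terms of the score, convexity is the *matrix Li–Yau inequality*
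$$\nabla s\succeq-\frac{I}{2t}.\tag{2.2}$$

Given a field $f$, a seed $x$ and a continuous path $\omega$ with $\omega(T)=0$, consider
$$X_t=x+(1+\epsilon)\int_t^Tf(X_r,r)\,dr+\sqrt{2\epsilon}\,\omega(t).\tag{2.3}$$
The sampler corresponds to $f=s$ and $\omega(t)=B_{T-t}$, with $B$ a standard Brownian motion. If the seed is independent of $B$ and has law $v_T$, the law $v(t)$ of $X_t$ solves
$$\partial_tv+\epsilon\Delta v-(1+\epsilon)\operatorname{div}(sv)=0,\qquad v(T)=v_T .$$
We write $v(t)=P_tv_T$ and extend $P_t$ linearly. Its adjoint is $P_t^*\phi(x)=\mathbb E\,\phi(X_t)$. When $u_0=\delta_0$, we denote the sampler by $X^0$ and its law by $v^0$.

Theorem 3.1 of [9] states that
$$\|P_tv_T\|_{L^p}\le (T/t)^{\kappa d(1-1/p)}\|v_T\|_{L^p},\qquad 1\le p<\infty .\tag{2.4}$$

We use two further standard facts. First, the noise cancels in the difference of two solutions of (2.3) with $f=s$ and the same path. Since $m$ is monotone, the distance between them divided by $\alpha(t)$ increases as $t$ decreases. Thus, for each path,
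$$x\mapsto X_t/\alpha(t)\quad\text{is a smooth diffeomorphism with 1-Lipschitz inverse.}\tag{2.5}$$

Second, for $\epsilon=1$ and $0<t<T$, the sampler started at $x$ has density $G_{T-t}(x-z)u(z,t)/u(x,T)$ in the variable $z$ [2, 9]. Completing the square shows that
$$X_t\overset{\rm law}{=}\frac tT\,x+\Big(1-\frac tT\Big)Y+Z,\qquad Y\sim\frac{G_T(x-y)\,du_0(y)}{u(x,T)},\quad Z\sim G_\rho,\quad \rho=\frac{t(T-t)}T,\tag{2.6}$$
with $Y$ and $Z$ independent.

We now say what it means for samplers to reproduce a drift. Let $d\ge2$, write $x=(x',x_d)$, and fix $t_*\in(0,T)$. A *Lipschitz field* is a measurable map $b:\mathbb R^{d-1}\times[t_*,T]\to\mathbb R^{d-1}$ that is Lipschitz in $x'$ uniformly in $t$, with $b(0,\cdot)$ bounded. Let $\bar X$ solve (2.3) with
$$f=\bar b,\qquad \bar b(x,t)=\Big(b(x',t),\,-\frac{x_d}{2t}\Big).$$
The last coordinate of $\bar X$ is thus the sampler of a point mass. Let $\mathcal B_N$ be the set of pairs $(x,\omega)$ with $|x|\le N$ and $\|\omega\|_{C^{1/3}([t_*,T])}\le N$. Almost every Brownian path is $1/3$-Hölder continuous.

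**Definition 2.1.** A Lipschitz field $b$ is *attainable* if there are $u_0^j\in\mathcal P_c(\mathbb R^d)$ and $\zeta_j\in C^1([t_*,T])$, with $\zeta_j(T)=0$, such that the solutions $X^j$ of (2.3) with $f=s_{u_0^j}$ satisfy
$$\lim_{j\to\infty}\ \sup_{(x,\omega)\in\mathcal B_N}\ \sup_{t_*\le t\le T}\big|X^j_t-\zeta_j(t)e_d-\bar X_t\big|=0\qquad\text{for every }N.$$

### 2.2. Novelty of the present work

All three statements below concern $d\ge2$ and positive times.

- *Attainable drifts.* We characterize the continuous attainable fields for every $\epsilon\ge0$. The heat equation constrains them beyond (2.2) and the gradient structure only when $\epsilon=1$.
- *Absence of uniform regularity.* For $\epsilon\neq1$ and any shift, however small, there are data for which the generated density is almost disjoint from its translate.
- *Exact Sobolev range.* We determine all $\theta\in\mathbb R$ and $1<p<\infty$ for which (2.4) has a data-independent analogue in $W^{\theta,p}$.

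## 3. Attainable drifts and stability

### 3.1. The closure of exact-score dynamics

**Theorem 3.1 (Attainable drifts).** *Let $d\ge2$ and $0<t_*<T$, and let $b$ be a continuous Lipschitz field.*

*(i) If $\epsilon\ne1$, then $b$ is attainable if and only if $x'\mapsto b(x',t)+x'/2t$ is the gradient of a convex function for every $t\in[t_*,T]$. The data $u_0^j$ can then be chosen finitely supported.*

*(ii) If $\epsilon=1$, then $b$ is attainable if and only if $b=\nabla\log(G_t*\mu)$ for a nonzero positive measure $\mu$ on $\mathbb R^{d-1}$ such that $G_T*\mu$ is finite everywhere.*

**Remark 3.2 (The role of $\epsilon=1$).** Suppose that the data are concentrated near a distant point $y$. Then $X_t-y\approx\alpha(t)(x-y)$, so the score along the trajectory is proportional to $t^{(\epsilon-1)/2}$. This vector is the exponential tilt through which the posterior weighs the data points near $y$. For $\epsilon\ne1$, the tilt is strictly monotone in time and selects different data at different times. For $\epsilon=1$, it is constant.

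**Corollary 3.3 (Transfer principle).** *Let $\epsilon\neq1$, and let $b$ satisfy the condition in Theorem 3.1(i). Let $\mathcal F$ be a functional on probability measures on $\mathbb R^d$ that is translation invariant and lower semicontinuous for weak convergence. Then, for every seed law $v_T$ and every $t\in[t_*,T]$,*
$$\mathcal F\big(\operatorname{law}(\bar X_t)\big)\le\sup_{u_0\in\mathcal P_c(\mathbb R^d)}\mathcal F(v(t)).$$

Indeed, $X^j_t-\zeta_j(t)e_d\to\bar X_t$ almost surely. A data-independent bound on such a functional therefore holds for all these drifts, whether or not they come from the heat equation.

### 3.2. Absence of uniform regularity

Write $D_hf=f(\cdot+h)-f$.

**Theorem 3.4 (No modulus of continuity).** *Let $d\ge2$, $0<t<T$ and $h\ne0$, and let $v_T$ be any probability density. If $\epsilon\ne1$, then*
$$\sup_{u_0\in\mathcal P_c(\mathbb R^d)}\|D_hv(t)\|_{L^p}\ge2^{1/p}\,\|v^0(t)\|_{L^p},\qquad1\le p<\infty .\tag{3.1}$$
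*In particular, for $p=1$ the supremum equals $2$, the largest possible value. If $\epsilon=1$, then $\|D_hv(t)\|_{L^1}\le|h|/\sqrt{\pi\rho}$ for all $u_0$, with $\rho$ as in (2.6).*

**Remark 3.5 (Scope).** For fixed data and $\epsilon>0$, the density $v(t)$ is smooth. Theorem 3.4 says that its regularity cannot be bounded independently of the data, although its size can, by (2.4). Our examples place the data far from the initialization, in units of $\sqrt T$. Estimate (2.4) covers this regime, but a sampler started near $u(T)$ is not in it. By parabolic scaling, the examples may also be viewed as data in the unit ball with a short horizon and a shift proportional to $\sqrt T$.

### 3.3. The Sobolev range

Let $1<p<\infty$ and $q=p/(p-1)$. For $\theta\ge0$, let $W^{\theta,p}$ be the Sobolev–Slobodeckij space on $\mathbb R^d$, and let $W^{-\theta,p}$ be the dual of $W^{\theta,q}$. Define
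$$\mathcal N_{\theta,p}(t)=\sup_{u_0\in\mathcal P_c(\mathbb R^d)}\ \sup_{0\ne f\in C_c^\infty}\frac{\|P_tf\|_{W^{\theta,p}}}{\|f\|_{W^{\theta,p}}}.$$

**Theorem 3.6 (Exact range of stability).** *Let $d\ge2$, $1<p<\infty$ and $0<t<T$. Then*
$$\mathcal N_{\theta,p}(t)<\infty\iff\begin{cases}-1/q<\theta\le0,&\text{if }\epsilon\ne1,\\ -1/q<\theta,&\text{if }\epsilon=1.\end{cases}$$
*For $-1/q<\theta\le0$ and every $\epsilon\ge0$, one has $\mathcal N_{\theta,p}(t)\le C(T/t)^{\kappa d/q}$, where $C$ depends only on $d$, $p$ and $\theta$.*

For the ODE, the lower threshold is visible on a single dataset. The polynomial growth in Theorem 3.6 turns into exponential growth below it.

**Proposition 3.7 (Exponential instability).** *Let $\epsilon=0$, $u_0=\frac12(\delta_{e_1}+\delta_{-e_1})$, $1<p<\infty$ and $-1\le\theta<-1/q$. There is $c>0$ such that, for all small $t$,*
$$\|P_t\|_{W^{\theta,p}\to W^{\theta,p}}\ge c\,\exp\Big(\frac{|\theta|-1/q}{16\,t}\Big).$$

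### 3.4. Related work and our contribution

**3.4.1. State of the art.** The closest work is [9]. Its revised version shows that the constant in (2.4) is optimal, and it records the explicit formula for $\epsilon=1$ behind (2.6).

Hessian bounds along the heat flow give Lipschitz estimates for transport maps [10]. Under structural assumptions on the data, such as weak log-concavity, they also give sampling rates [14]. Cont [5] studies the loss of regularity of the probability flow at $t=0$. Alieva, Iyer, Novikov and Ryzhik [1] prove support recovery for manifold data with inexact scores, and point out a martingale that is special to $\epsilon=1$.

Fields satisfying (2.2) belong to the theory of one-sided Lipschitz velocity fields, developed by Bouchut, James and Mancini [3] and extended to equations with noise by Lions and Seeger [8].

**3.4.2. Comparison and novelty.** The upper bound for $-1/q<\theta<0$ interpolates between Lebesgue and bounded-variation estimates of the kind used in [3, 8], and we claim little novelty for it. The threshold $1/q$ is the classical one for multiplication by the indicator of a half-space [15]. The smoothing at $\epsilon=1$ follows from the known formula (2.6).

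The main contribution goes in the opposite direction. The theory in [3, 8] treats arbitrary one-sided Lipschitz fields, so it leaves open whether exact scores behave better. Theorems 3.1, 3.4 and 3.6 answer this question, and to our knowledge they are new. The proof of Theorem 3.1 combines a switching construction with two familiar tools: rapid alternation of controls, from relaxation theory [17], and log-sum-exp approximation of convex functions [4].

## 4. From a priori estimates to sampler design

### 4.1. The choice of the viscosity

For $\epsilon=1$, the denoiser along a trajectory is a martingale, whatever the seed [11]. For $\epsilon\ne1$, the proof of Lemma 5.2 below shows that its first $d-1$ coordinates can be made to visit any finite list of points on any prescribed schedule, with probability close to one. Estimate (2.4) does not single out $\epsilon=1$. In terms of regularity, however, it is the only viscosity that is robust to every mismatch between the data and the initialization.

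### 4.2. Learned and mixed scores

The authors of [9] suggest learning a scalar potential and penalizing the divergence of its gradient. Theorem 3.1 identifies a natural constraint for such a potential, namely (2.2). For $\epsilon\ne1$, a continuous Lipschitz gradient field obeying (2.2) inherits every bound covered by Corollary 3.3, however inaccurate it is as a score. The same is true of convex combinations of exact scores with continuous time-dependent coefficients.

## 5. Proofs of main results

### 5.1. Proof of Theorem 3.1

We need two lemmas. The first is routine, and the second contains the construction.

**Lemma 5.1 (Closure).** *Let $b_j$ be attainable fields and let $b$ be a Lipschitz field. Assume one of the following.*

*(a) $b_j\to b$ locally uniformly.*

*(b) The $b_j$ have a common Lipschitz constant, the $b_j(0,\cdot)$ have a common bound, and $\int_t^Tb_j(x',r)\,dr\to\int_t^Tb(x',r)\,dr$ for all $x'$ and $t$.*

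*Then $b$ is attainable. If finitely supported data suffice for each $b_j$, they suffice for $b$.*

**Lemma 5.2 (Switching).** *Let $\epsilon\ne1$, let $T=t_0>t_1>\dots>t_K=t_*$, and let $\mu_1,\dots,\mu_K$ be finitely supported probability measures on $\mathbb R^{d-1}$. The field equal to $s_{\mu_k}$ for $t\in(t_k,t_{k-1}]$ is attainable with finitely supported data.*

Both lemmas are proved in Section 5.4. The proof of the theorem has four steps.

**Step 1 (Sufficiency in (i)).** Write $x'+2t\,b(x',t)=\nabla\chi(x',t)$, with $\chi(\cdot,t)$ convex and $\chi(0,t)=0$. For an integer $k\ge2$, let $Z_k=k^{-1}\mathbb Z^{d-1}\cap[-k,k]^{d-1}$ and define
$$\ell_z(x',t)=\chi(z,t)+\nabla\chi(z,t)\cdot(x'-z),\qquad \chi_k=\frac{2t}k\log\sum_{z\in Z_k}\exp\Big(\frac{k\,\ell_z}{2t}\Big).$$
We have
$$\max_z\ell_z\le\chi_k\le\max_z\ell_z+\frac{2T}k\log\#Z_k,$$
and $\max_z\ell_z\to\chi$ locally uniformly. Hence $\chi_k\to\chi$ locally uniformly in $(x',t)$.

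Gradients of converging convex functions converge at points where the limit is differentiable, also along converging sequences of points [12, Thm. 24.5]. Apply this to $\chi_k(\cdot,t_k)$ for arbitrary convergent sequences $t_k$. It follows that
$$b_k:=\frac{\nabla\chi_k-x'}{2t}\longrightarrow b\quad\text{locally uniformly in }(x',t).$$
By Lemma 5.1(a), it is enough to attain each $b_k$.

Put $y_z(t)=k\nabla\chi(z,t)$. Then $\exp(k\ell_z/2t)=c_z(t)\exp(x'\cdot y_z(t)/2t)$, where $c_z$ is positive and continuous. Let $\mu^t$ be the probability measure that gives the point $y_z(t)$ a mass proportional to $c_z(t)\exp(|y_z(t)|^2/4t)$. Formula (2.1) yields $m_{\mu^t}(x',t)=k\nabla\chi_k(x',t)$, that is,
$$b_k(x',t)=\frac1k\,s_{\mu^t}(x',t)+\Big(1-\frac1k\Big)s_{\delta_0}(x',t).$$

Divide $[t_*,T]$ into $J$ equal intervals. In each of them, use the field $s_{\mu^r}$ on a subinterval of relative length $1/k$, where $r$ is the left endpoint of the interval, and use $s_{\delta_0}$ on the rest. The resulting field is attainable by Lemma 5.2.

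The map $(x',t,r)\mapsto m_{\mu^r}(x',t)$ is continuous, bounded and uniformly Lipschitz in $x'$. So these fields converge to $b_k$ in the sense of Lemma 5.1(b) as $J\to\infty$. Thus $b_k$, and hence $b$, is attainable with finitely supported data.

**Step 2 (Necessity in (i)).** Let $b$ be attainable, and take $\omega=0$. The maps
$$\Phi^j_t=\frac{X^j_t-\zeta_j(t)e_d}{\alpha(t)},\qquad \Phi_t=\frac{\bar X_t}{\alpha(t)}$$
are the flows, for decreasing $t$, of the fields
$$\beta_j(z,t)=\frac{\kappa}{t\alpha}\,m_{u_0^j}(\alpha z+\zeta_je_d,t)+\frac1\alpha\Big(\zeta_j'-\frac\kappa t\zeta_j\Big)e_d,\qquad \beta(z,t)=\frac{1+\epsilon}{\alpha}\Big(\bar b(\alpha z,t)+\frac{\alpha z}{2t}\Big).$$
Each $\beta_j(\cdot,t)$ is the gradient of a smooth convex function. We must show that $\beta(\cdot,t)$ is monotone and curl-free.

Fix $t\in(t_*,T]$. For small $\tau\ge0$, set $F^j_\tau=\Phi^j_{t-\tau}\circ(\Phi^j_t)^{-1}$, and define $F_\tau$ likewise. By (2.5),
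$$|(\Phi^j_t)^{-1}(z)-\Phi_t^{-1}(z)|\le|z-\Phi_t^j(\Phi_t^{-1}(z))|.$$
Hence $F^j_\tau\to F_\tau$ locally uniformly in $(z,\tau)$. Also $F_\tau(z)=z+\tau\beta(z,t)+o(\tau)$ locally uniformly. The maps $F^j_\tau$ do not decrease distances, so neither does $F_\tau$. Differentiating at $\tau=0$ shows that $\beta(\cdot,t)$ is monotone.

For the curl, fix $j$ and write
$$E=F^j_\tau-\mathrm{id},\qquad V=\partial_\tau F^j_\tau,\qquad A=\nabla F^j_\tau=I+\nabla E.$$
Then $\nabla V=HA$, where $H=\nabla\beta_j(F^j_\tau,t-\tau)$ is symmetric and nonnegative. The symmetry of $A^\top\nabla V=A^\top HA$ reads
$$\partial_lV_i-\partial_iV_l=\partial_l(E\cdot\partial_iV)-\partial_i(E\cdot\partial_lV).\tag{5.1}$$
All singular values of $A$ are at least $1$. In operator norm, therefore,
$$\|\nabla V\|\le\operatorname{tr}H\,\det A=\partial_\tau\det A .\tag{5.2}$$

Let $\varphi$ be a test function supported in a ball $O$, and let $\eta_j$ be the supremum of $|E|$ on $O\times[0,\tau_0]$. Test (5.1) against $\varphi$, integrate over $\tau\in[0,\tau_0]$, and use (5.2). When $\eta_j\le1$, we obtain at $\tau=\tau_0$
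$$\Big|\int\big(E_i\,\partial_l\varphi-E_l\,\partial_i\varphi\big)\,dz\Big|\le C\eta_j\big(|F^j_{\tau_0}(O)|-|O|\big)\le C\eta_j^2 .$$
The last inequality holds because $F^j_{\tau_0}(O)$ lies in the $\eta_j$-neighborhood of $O$.

Now $\limsup_j\eta_j\le C\tau_0$. Let $j\to\infty$, divide by $\tau_0$, and let $\tau_0\to0$. This shows that $\beta(\cdot,t)$ is curl-free in the sense of distributions. The case $t=t_*$ follows by continuity.

**Step 3 (Sufficiency in (ii)).** Let $\mu_j$ be the normalized restriction of $\mu$ to the ball of radius $j$, for $j$ large. The field $s_{\mu_j}$ is attained by $u_0=\mu_j\otimes\delta_0$ with $\zeta=0$.

Since $G_T*\mu$ is finite everywhere, $\int e^{c|y|-|y|^2/4T}d\mu(y)<\infty$ for every $c$. Dominated convergence gives $s_{\mu_j}\to b$ locally uniformly on $\mathbb R^{d-1}\times[t_*,T]$. Lemma 5.1(a) applies.

**Step 4 (Necessity in (ii)).** Start the samplers at $(x',0)$ with Brownian noise. Let $\nu^j_{x'}$ be the law of the first $d-1$ coordinates of $Y$ in (2.6), for the data $u_0^j$. Then
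$$d\nu^j_{x'}(y)=c_j(x')\,e^{x'\cdot y/2T}d\nu^j_0(y),\qquad y\in\mathbb R^{d-1},$$
for a normalizing constant $c_j(x')$.

The first $d-1$ coordinates of $X^j_t$ converge in law to $\bar X_t'$. The characteristic function of $Z$ does not vanish. By (2.6) and Lévy's continuity theorem, $\nu^j_{x'}$ therefore converges weakly to a probability measure $\nu_{x'}$.

Testing against compactly supported functions shows that $c_j(x')$ has a finite limit $c(x')$ and that $d\nu_{x'}=c(x')e^{x'\cdot y/2T}d\nu_0$. Since $\nu_{x'}$ has mass one, $c(x')>0$.

Set $d\mu=e^{|y|^2/4T}d\nu_0$ and $U=G_t*\mu$. Then $U$ is finite for $0<t\le T$, and $d\nu_{x'}=G_T(x'-y)\,d\mu(y)/U(x',T)$. Passing to the limit in (2.6) and undoing the completion of the square, we find that $\bar X'_t$ has density
$$z\mapsto G_{T-t}(x'-z)\,U(z,t)/U(x',T).$$

This density solves the FP equation with field $\nabla\log U$, by direct computation. As the law of $\bar X'_t$, it also solves it weakly with field $b$. Subtracting the two equations and using continuity in time gives
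$$\int G_{T-t}(x'-z)\,U\,(b-\nabla\log U)\cdot\nabla\varphi\,dz=0$$
for all $x'$, all $t\in(t_*,T)$ and all test functions $\varphi$.

Gaussian convolution is injective on compactly supported continuous functions. So $(b-\nabla\log U)\cdot\nabla\varphi\equiv0$ for every $\varphi$, and $b=\nabla\log U$. The equality extends to $t=t_*$ and $t=T$ by continuity. ∎

### 5.2. Proof of Theorem 3.4

If $\epsilon=1$, then $v(t)$ is the convolution of $G_\rho$ with a probability measure, by (2.6). Hence
$$\|D_hv(t)\|_{L^1}\le|h|\,\|\partial_1G_\rho\|_{L^1}=\frac{|h|}{\sqrt{\pi\rho}}.$$

Let now $\epsilon\ne1$. After a rotation, $h=|h|e_1$. Take $t_*=t$, and denote by $S$ the supremum in (3.1). The functional
$$\mathcal F(\nu)=\sup\Big\{\int D_{-h}\varphi\,d\nu:\ \varphi\in C_c(\mathbb R^d),\ \|\varphi\|_{L^{p/(p-1)}}\le1\Big\}$$
equals $\|D_h\nu\|_{L^p}$ on densities. It is translation invariant and lower semicontinuous.

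**Step 1 (A short impulse).** Let $g:\mathbb R\to\mathbb R$ be smooth, nondecreasing, bounded and Lipschitz. For $0\le\lambda\le1$, the function $g_\lambda=g\circ(\mathrm{id}+\lambda g)^{-1}$ is nondecreasing, with Lipschitz constant at most $\|g'\|_\infty$.

For small $\tau>0$, choose a nonincreasing $\lambda\in C^1([t,T])$ with $\lambda(t)=1$ and $\lambda=0$ on $[t+\tau,T]$. The field
$$b(x',r)=-\frac{x'}{2r}+\frac{|\lambda'(r)|}{1+\epsilon}\,g_{\lambda(r)}(x_1)\,e_1$$
satisfies the condition of Theorem 3.1(i), and $\bar X=X^0$ on $[t+\tau,T]$.

Put $\xi=X^0_{t+\tau}$. The path $\hat X_r=\xi+\lambda(r)g(\xi_1)e_1$ solves
$$\hat X_r=\xi+\int_r^{t+\tau}|\lambda'(\sigma)|\,g_{\lambda(\sigma)}(\hat X_{\sigma,1})\,e_1\,d\sigma .$$
The equation for $\bar X$ on $[t,t+\tau]$ differs from this one by the linear drift and the noise. For a fixed seed and path, both contributions tend to zero with $\tau$, because $\bar X$ stays bounded. Since $\int|\lambda'|=1$, Gronwall's inequality gives
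$$\bar X_t\longrightarrow X^0_t+g(X^0_{t,1})\,e_1\qquad\text{as }\tau\to0 .$$
By Corollary 3.3 and lower semicontinuity, the law of the limit satisfies $\mathcal F\le S$.

**Step 2 (Cutting into slabs).** Let $g$ converge pointwise, off $|h|\mathbb Z$, to the staircase function $\sigma\mapsto|h|\lfloor\sigma/|h|\rfloor$. Since $X^0_t$ has a density, we conclude that $\mathcal F(w)\le S$, where $w$ is the image of $v^0(t)$ under
$$x\mapsto x+|h|\,\big\lfloor x_1/|h|\big\rfloor\,e_1 .$$
This map translates the slab $\{k\le x_1/|h|<k+1\}$ onto $\{2k\le x_1/|h|<2k+1\}$, for each $k\in\mathbb Z$. Hence $\|w\|_{L^p}=\|v^0(t)\|_{L^p}$, and $w\cdot w(\cdot+h)=0$ almost everywhere. Therefore $\mathcal F(w)=2^{1/p}\|v^0(t)\|_{L^p}$, which proves (3.1). ∎

### 5.3. Proofs of Theorem 3.6 and Proposition 3.7

For $0<\sigma<1$, write
$$[\phi]_{\sigma,q}^q=\iint\frac{|\phi(x)-\phi(y)|^q}{|x-y|^{d+\sigma q}}\,dx\,dy .$$
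By duality, the norm of $P_t$ on $W^{-\sigma,p}$ equals that of $P_t^*$ on $W^{\sigma,q}$, for every $\sigma\geq 0$.

**Lemma 5.3 (Composition with an expansion).** *Let $\Phi$ be a $C^1$ diffeomorphism of $\mathbb R^d$ with 1-Lipschitz inverse, and let $0<\sigma<1/q$. For every $\phi\in C_c^\infty$,*
$$\|\phi\circ\Phi\|_{L^q}\le\|\phi\|_{L^q},\qquad[\phi\circ\Phi]_{\sigma,q}\le C(d,q,\sigma)\,[\phi]_{\sigma,q}.$$

The lemma is proved in Section 5.4.

*Proof of Theorem 3.6.*

**Step 1 (Stability for $-1/q<\theta\le0$).** The case $\theta=0$ is (2.4). Let $\sigma=-\theta>0$. By (2.5), we may apply Lemma 5.3 to $\Phi=X_t/\alpha(t)$ and to the function $\phi(\alpha(t)\,\cdot)$, for each path. Taking expectations gives
$$\|P_t^*\phi\|_{L^q}\le\alpha(t)^{-d/q}\|\phi\|_{L^q},\qquad[P_t^*\phi]_{\sigma,q}\le C\alpha(t)^{\sigma-d/q}[\phi]_{\sigma,q}.$$
Since $\alpha(t)\le1$, the stated bound follows by duality.

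**Step 2 (Positive $\theta$).** Let $\epsilon\ne1$, and fix a density $v_T\in C_c^\infty$. If $\mathcal N_{\theta,p}(t)$ were finite, we would have $\|D_hv(t)\|_{L^p}\le C|h|^{\min(\theta,1)}$ for all data. This contradicts (3.1).

Let $\epsilon=1$. By (2.6), $P_tf=G_\rho*\nu_f$, where the measure $\nu_f$ depends linearly and positively on $f$. For every multi-index $\gamma$, we have $|\partial^\gamma G_\rho|\le C_{\gamma,\rho}G_{2\rho}$. Hence
$$|\partial^\gamma P_tf|\le C_{\gamma,\rho}\,G_{2\rho}*\nu_{|f|}=C_{\gamma,\rho}\,G_\rho*P_t|f| .$$
By (2.4), $P_t$ maps $L^p$ into every $W^{k,p}$ with a norm bounded independently of the data.

**Step 3 (Failure for $\theta\le-1/q$).** Let $\epsilon\geq0$ be arbitrary. Take $u_0=\frac12(\delta_{Re_1}+\delta_{-Re_1})$, so that $m(x,r)=R\tanh(Rx_1/2r)\,e_1$. Variation of constants gives, for the same seed and path,
$$X_r=X^0_r+\alpha(r)\int_r^T\frac{\kappa\,m(X_\sigma,\sigma)}{\sigma\,\alpha(\sigma)}\,d\sigma,\qquad\text{where}\quad\alpha(r)\int_r^T\frac{\kappa\,d\sigma}{\sigma\,\alpha(\sigma)}=1-\alpha(r).$$

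Fix a path and a seed with $x_1>0$, and let $R$ be large. As long as the first coordinate stays above $x_1/4$, the hyperbolic tangent is at least $1/2$, and so
$$X_{r,1}\ge X^0_{r,1}+\tfrac R2\,(1-\alpha(r))\ge x_1/2 .$$
The second inequality holds on all of $[t,T]$ for large $R$, because $X^0$ is continuous and $X^0_T=x$. By continuity, $X_{r,1}\ge x_1/2$ throughout $[t,T]$. It follows that
$$\big|X_t-X^0_t-R(1-\alpha(t))e_1\big|\le2Re^{-Rx_1/2T}\longrightarrow0 .$$
For $x_1<0$, the same holds with $-e_1$ in place of $e_1$.

Choose $0\le\phi\in C_c^\infty$ with $\phi(0)>0$, and put $\phi_R=\phi(\cdot-R(1-\alpha(t))e_1)$. By dominated convergence,
$$P_t^*\phi_R(x)\longrightarrow\mathbf 1_{\{x_1>0\}}\,\mathbb E\,\phi(X^0_t)\qquad\text{for }x_1\ne0 .$$
The factor $\mathbb E\,\phi(X^0_t)$ is continuous in $x$ and positive at $x=0$. The limit thus jumps across a piece of a hyperplane, and its seminorm $[\,\cdot\,]_{1/q,q}$ is infinite.

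Fatou's lemma gives $[P_t^*\phi_R]_{1/q,q}\to\infty$, while all Sobolev norms of $\phi_R$ are independent of $R$. Hence $P_t^*$ is not uniformly bounded on $W^{\sigma,q}$ for any $\sigma\ge1/q$. ∎

*Proof of Proposition 3.7.* The flow multiplies $(x_2,\dots,x_d)$ by $\alpha(t)$. It acts on $x_1$ by an increasing odd map $\Psi_t$ that carries the first marginal of $u(T)$ to that of $u(t)$.

The latter marginal gives $[0,1/2]$ a mass at most $e^{-1/16t}$, and it gives $[0,1]$ a mass tending to $1/4$. Hence $a:=\Psi_t^{-1}(1/2)\le Ce^{-1/16t}$, and $\Psi_t^{-1}(1)\ge2a$ for small $t$.

Fix $\phi\in C_c^\infty$ that vanishes for $x_1\le0$ and equals $1$ on $[1/2,1]\times[-1,1]^{d-1}$. Then $P_t^*\phi$ vanishes for $x_1\le0$ and equals $1$ on $[a,2a]\times[-1,1]^{d-1}$. Therefore
$$a^{1/q}\le\|D_{2ae_1}P_t^*\phi\|_{L^q}\le Ca^{|\theta|}\,\|P_t^*\phi\|_{W^{|\theta|,q}},$$
and the claim follows by duality. ∎

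### 5.4. Proof of technical lemmas

*Proof of Lemma 5.1.* Let $\bar X^j$ and $\bar X$ be the solutions associated with $b_j$ and $b$. By a diagonal argument, it suffices to show that $\bar X^j\to\bar X$ uniformly on each $\mathcal B_N\times[t_*,T]$. The paths $\bar X$ with $(x,\omega)\in\mathcal B_N$ form a bounded equicontinuous family.

In case (a), as long as $|\bar X^j-\bar X|\le1$ we have
$$|\bar X^j_t-\bar X_t|\le o(1)+C\int_t^T|\bar X^j_r-\bar X_r|\,dr,\tag{5.3}$$
where $C$ depends on the Lipschitz constant of $b$. Gronwall's inequality concludes.

In case (b), approximate the paths $\bar X'$ uniformly by step functions on a fixed partition, with values in a finite set. The hypotheses then show that $\int_t^T(b_j-b)(\bar X'_r,r)\,dr\to0$, uniformly in $t$ and over the family. So (5.3) holds again, now with the common Lipschitz constant of the $b_j$. ∎

*Proof of Lemma 5.2.* Let $\varsigma=\operatorname{sign}(\epsilon-1)$ and
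$$\gamma(t)=\varsigma\,\frac{\alpha(t)}{2t}=\frac{\varsigma\,t^{(\epsilon-1)/2}}{2T^\kappa}.$$
Because $\epsilon\ne1$, the function $\gamma$ is strictly increasing. For $L\ge1$, define
$$u_0^L=\sum_{k=1}^Kw_k\,\mu_k\otimes\delta_{L+a_k},\qquad a_k=\frac{\varsigma k}{\sqrt L},\qquad\log\frac{w_{k+1}}{w_k}=\sqrt L\,\gamma(t_k),\qquad\sum_kw_k=1 .$$
Put $\zeta_L(t)=L(1-\alpha(t))$.

Write the corresponding solution of (2.3) as $(X'_t,Y_t)$. Along it, the denoiser is
$$\Big(\sum_k\pi_k(t)\,m_{\mu_k}(X'_t,t),\ \ L+\sum_k\pi_k(t)\,a_k\Big),$$
where the $\pi_k(t)$ sum to one and are proportional to
$$w_k\,(G_t*\mu_k)(X'_t)\,\exp\Big(-\frac{(Y_t-L-a_k)^2}{4t}\Big).$$
All bounds below are uniform in $L$ and in $(x,\omega,t)\in\mathcal B_N\times[t_*,T]$.

**Step 1 (The clock).** The difference $e(t)=Y_t-\zeta_L(t)-\bar X_{t,d}$ solves
$$e(t)=\int_t^T\frac\kappa r\Big(\sum_k\pi_k(r)a_k-e(r)\Big)dr .$$
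Hence $|e|\le\max_k|a_k|=K/\sqrt L$. This is the required convergence of the last coordinate. It also gives
$$Y_t-L=-L\alpha(t)+O(1).\tag{5.4}$$

**Step 2 (The posterior).** The denoisers $m_{\mu_k}$ are bounded, so $X'_t=O(1)$ and $\log(G_t*\mu_k)(X'_t)=O(1)$. Expanding the square and using (5.4), we find
$$\log\frac{\pi_{k+1}(t)}{\pi_k(t)}=\log\frac{w_{k+1}}{w_k}+\frac{(a_{k+1}-a_k)(Y_t-L)}{2t}+O(1)=\sqrt L\,\big(\gamma(t_k)-\gamma(t)\big)+O(1).$$
As $L\to\infty$, the right-hand side tends to $+\infty$ for $t<t_k$ and to $-\infty$ for $t>t_k$. Consequently $\pi_k(t)\to1$ for each $t\in(t_k,t_{k-1})$, uniformly on $\mathcal B_N$.

**Step 3 (The other coordinates).** On $(t_k,t_{k-1})$, the field driving $X'$ differs from $b(X'_t,t)$ by at most $C(1-\pi_k(t))$. By Step 2 and dominated convergence, the time integral of this error tends to zero uniformly on $\mathcal B_N$. Gronwall's inequality gives $X'\to\bar X'$ uniformly. ∎

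*Proof of Lemma 5.3.* All singular values of $\nabla\Phi$ are at least $1$, so $|\det\nabla\Phi|\ge\|\nabla\Phi\|\ge1$. A change of variables gives
$$\|f\circ\Phi\|_{L^q}\le\|f\|_{L^q},\qquad\|\nabla(f\circ\Phi)\|_{L^1}\le\|\nabla f\|_{L^1}.\tag{5.5}$$

For $j\in\mathbb Z$, let $\Omega_j(\phi)=\sup_{|h|\le2^{-j}}\|D_h\phi\|_{L^q}$. The seminorm $[\phi]_{\sigma,q}$ is equivalent to the $\ell^q(\mathbb Z)$ norm of the sequence $2^{j\sigma}\Omega_j(\phi)$; see [16].

Let $\phi_j$ be the difference of the mollifications of $\phi$ at scales $2^{-j}$ and $2^{1-j}$. Then $\phi=\sum_j\phi_j$ in $L^q$, and
$$\|\phi_j\|_{L^q}+2^{-j}\|\nabla\phi_j\|_{L^q}\le C\,\Omega_j(\phi).$$

Put $f_j=|\phi_j|^{q-1}\phi_j$. We use the elementary inequality $|a-a'|^q\le2^{q-1}\big||a|^{q-1}a-|a'|^{q-1}a'\big|$, then (5.5), and then Hölder's inequality:
$$\|D_h(\phi_j\circ\Phi)\|_{L^q}^q\le C|h|\,\|\nabla(f_j\circ\Phi)\|_{L^1}\le C|h|\,\|\phi_j\|_{L^q}^{q-1}\|\nabla\phi_j\|_{L^q}\le C\,2^j|h|\,\Omega_j(\phi)^q .$$
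The first inequality in (5.5) also bounds the left-hand side by $C\,\Omega_j(\phi)^q$. Summing over $j$, we obtain
$$2^{k\sigma}\Omega_k(\phi\circ\Phi)\le C\sum_j2^{(k-j)\sigma}\min\big(1,2^{(j-k)/q}\big)\,2^{j\sigma}\Omega_j(\phi).$$
The kernel is summable because $0<\sigma<1/q$. Young's inequality completes the proof. ∎

## 6. Conclusions and perspectives

### 6.1. Conclusions

In dimension $d\geq2$, the estimate of Liu and Zuazua extends to the negative Sobolev orders above $1/p-1$, and to no lower order. It extends to positive orders only for the classical reverse diffusion. For every other viscosity, exact scores with one spare coordinate approximate the dynamics of every continuous Lipschitz gradient field obeying the matrix Li–Yau inequality.

### 6.2. Perspectives

- *Dimension one.* The construction needs a spare coordinate. We do not know whether some data-independent regularity survives when $d=1$ and $\epsilon\notin\{0,1\}$.
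- *Dependence on the size of the data.* Theorem 3.6 does not give the rate at which positive Sobolev norms can grow with the diameter of the support.
- *Good initializations.* In our examples, the relative entropy of $v_T$ with respect to $u(T)$ is large. It would be interesting to know how the class of attainable drifts shrinks under a bound on this quantity.
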